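\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathbf{1}}

\title{A Short Proof of the Concentration Inequalities\\
for Hypergraph Dependent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider random variables that are functions of independent inputs, where each variable reads at most $k$ inputs and each input is read at most $l$ times. We give a short, self-contained proof of Paulin's theorem on $\alpha$-self-bounding functions of such variables, together with its concentration inequalities in Hamming distance, in Talagrand distance, and for $\alpha$-self-bounding functions. The simplification is in the passage to concentration, most of which comes from a single coupling of Marton. The constant in the convex distance inequality improves from $10kl$ to $4kl$. One bounded differences clause of the original theorem needs an extra hypothesis; we prove the corresponding lower tail bound without that hypothesis.
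\end{abstract}

\section{Introduction}
A family of random variables is locally dependent if each member is independent of those outside a small neighborhood of it. \citet{Janson} proved Hoeffding and Bernstein type bounds for sums of bounded variables of this kind. \citet{Paulin12} showed by an example that such bounds fail for general Hamming Lipschitz functions, and introduced the stronger condition of hypergraph dependence. For related work, see \citet{GLSS} on sums and \citet{Zhang} on Lipschitz functions under graph dependence.

The main theorem of \citet{Paulin12}, Theorem 2.2 there, turns an $\alpha$-self-bounding function of hypergraph dependent variables into a self-bounding function of independent ones. That step is brief. The concentration inequalities then rest on three imported results:
\begin{itemize}
\item the tail bounds of \citet{BLM09}, whose proof uses tensorization of entropy, a modified logarithmic Sobolev inequality, and comparison lemmas for differential inequalities (the recent treatment of \citet{Crowley} takes the same route);
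\item a lemma stating that the squared convex distance is weakly $\alpha$-$(4,0)$-self-bounding, after which its upper and lower tail estimates have to be combined;
\item the bounded differences inequality of \citet{McDiarmid}.
\end{itemize}
We know of no other derivation of these results under hypergraph dependence.

Our aim is to prove the theorem, with one necessary correction, and all of these concentration inequalities without any of the three imports. Beyond elementary analysis we quote only Pinsker's inequality. The first step is still Paulin's double count, and we do not claim to shorten it appreciably. However, we apply it to weighted Hamming distances instead of one-coordinate increments. Both cases of the theorem then become one computation, and we keep control of what happens when many inputs change at once. This allows us to use a coupling, from which the Hamming bound, the convex distance bound and the lower tail each follow in a few lines. The two upper tails are proved together, from $\log s\le s-1$ and a look at the maximum of one function.

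The coupling method is due to \citet{Marton86,Marton96}. Lemma \ref{coupling} is a known inequality of \citet{Marton96} and \citet{Dembo}, in the form given by \citet{Samson}; we prove it in full. Its use for independent variables is explained in Chapter 8 of \citet{BLM13}, and \citet{Paulin15} points out that it gives self-bounding inequalities for Markov chains. In the upper tail argument, \eqref{lsi} is the inequality of \citet{Massart}, which we derive directly. Its conversion to a differential inequality is Herbst's argument, as used by \citet{Maurer} and \citet{BLM09}, and the estimate \eqref{psi} also appears in the latter paper. Our contribution is the shorter route through these ideas, including the maximum argument that replaces the comparison lemmas.

\subsection{Main definitions}
Let $\Sigma=\Sigma_1\times\dots\times\Sigma_N$ and $\Lambda=\Lambda_1\times\dots\times\Lambda_n$ be products of measurable spaces, and let $k,l\ge1$ be integers. The following notion is from \citet{Paulin12}.

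\begin{definition}[HD]
Let $Y$ have law $\mu=\mu_1\otimes\dots\otimes\mu_N$ on $\Sigma$. Let $X=\varphi(Y)$, where $\varphi:\Sigma\to\Lambda$ is measurable and its $i$th coordinate depends only on the inputs indexed by $S_i\subset[N]$. Put $R_j:=\{i\in[n]:j\in S_i\}$. Then $X$ satisfies \emph{(HD,$k$,$l$)} if every $S_i$ has at most $k$ elements and every $R_j$ has at most $l$ elements.
\end{definition}

We write $|\cdot|$ for the Euclidean norm. The Hamming distance with weights $\alpha\in\R_+^n$, and the convex distance of \citet{Talagrand} to a set $S\subset\Lambda$, are
\[
d_\alpha(x,x'):=\sum_{i}\alpha_i\II[x_i\ne x_i'],\qquad
d_T(x,S):=\sup_{\alpha\in\R_+^n,\,|\alpha|=1}\ \inf_{x'\in S}d_\alpha(x,x').
\]
The same notation is used on $\Sigma$. A function $f:\Lambda\to\R$ is \emph{$c$-weighted Hamming Lipschitz} if changing coordinate $i$ changes $f$ by at most $c_i$. Equivalently, $f(x)-f(x')\le d_c(x,x')$ for all $x,x'$. In probabilistic statements, $f$, $S$ and $d_T(\cdot,S)$ are assumed measurable.

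\subsection{Self-bounding and $\alpha$-self-bounding functions}
Let $a,b\ge0$. The first definition comes from \citet{McDiarmidReed} and \citet{BLM09}, and the second is Paulin's.

\begin{definition}
For $h:\Sigma\to\R$, let $h_j(y)$ be the infimum of $h$ over coordinate $j$, the other coordinates of $y$ being fixed. We call $h$ \emph{$(a,b)$-self-bounding} if $h-h_j\le1$ for all $j$ and $\sum_j(h-h_j)\le ah+b$. We call it \emph{weakly $(a,b)$-self-bounding} if $\sum_j(h-h_j)^2\le ah+b$.
\end{definition}

\begin{definition}
Suppose that $f:\Lambda\to\R$ and $\alpha:\Lambda\to\R_+^n$ satisfy
\begin{equation}\label{alpha}
f(x)-f(x')\le d_{\alpha(x)}(x,x')\qquad\text{for all }x,x'\in\Lambda.
\end{equation}
We call $f$ \emph{$\alpha$-$(a,b)$-self-bounding} if this holds for some $\alpha$ with $\alpha_i\le1$ for all $i$ and $\sum_i\alpha_i\le af+b$. We call it \emph{weakly $\alpha$-$(a,b)$-self-bounding} if this holds for some $\alpha$ with $\sum_i\alpha_i^2\le af+b$. The same terms apply to functions on $\Sigma$.
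\end{definition}

\begin{remark}\label{bounded}
The first of these two properties implies the second, which in turn forces $f$ to be bounded. Indeed, $f(x)-f(x')\le\sqrt{n(af(x)+b)}$. Fixing $x'$ bounds $f$ from above, and fixing $x$ bounds it from below.
\end{remark}

\section{Results}
Throughout this section, $X=\varphi(Y)$ satisfies (HD,$k$,$l$). Given $f:\Lambda\to\R$, we set $g:=f\circ\varphi$ and $h:=g/l$, so that $f(X)=g(Y)$. We begin with Theorem 2.2 of \citet{Paulin12}, adding the conclusion that $h$ inherits the $\alpha$-property.

\begin{thm}\label{transfer}
Let $a,b\ge0$.
\begin{enumerate}
\item If $f$ is $\alpha$-$(a,b)$-self-bounding, then $h$ is $\alpha$-$(ka,kb/l)$-self-bounding, and hence $(ka,kb/l)$-self-bounding.
\item If $f$ is weakly $\alpha$-$(a,b)$-self-bounding, then $h$ is weakly $\alpha$-$(ka,kb/l)$-self-bounding, and hence weakly $(ka,kb/l)$-self-bounding.
\item If changing one coordinate changes $f$ by at most $1$, then the same is true of $h$.
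\end{enumerate}
\end{thm}

\begin{remark}
The original statement asserts the conclusion of part 3 under the hypothesis of part 2 alone, and this is false. Take $n=N=k=l=1$, let $X=Y$ be uniform on $\{0,1\}$, and let $f(x)=2x$. Then $f$ is weakly $\alpha$-$(1,4)$-self-bounding with $\alpha\equiv2$, but $g(Y)=f(X)$ forces $h(1)-h(0)=2$. The role of the clause is to make the lower tail bound of \citet{BLM09} applicable. We prove that bound, \eqref{lower} below, without it.
\end{remark}

The next two theorems are Corollaries 2.1 and 2.2 of \citet{Paulin12}, the second with $4kl$ in place of $10kl$.

\begin{thm}\label{hamming}
If $f$ is $c$-weighted Hamming Lipschitz, then for every $\lambda>0$,
\[
\log\E e^{\lambda(f(X)-\E f(X))}\le\lambda^2kl|c|^2/8 .
\]
Hence, for $c\ne0$ and $t\ge0$, each of the events $f(X)-\E f(X)\ge t$ and $f(X)-\E f(X)\le-t$ has probability at most $\exp(-2t^2/(kl|c|^2))$.
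\end{thm}

\begin{thm}\label{convex}
If $\PP(X\in S)>0$, then
\[
\E\exp\left(\frac{d_T^2(X,S)}{4kl}\right)\le\frac1{\PP(X\in S)} .
\]
Hence $\PP(X\in S)\,\PP(d_T(X,S)\ge t)\le e^{-t^2/(4kl)}$ for $t\ge0$.
\end{thm}

Finally, we state the tail bounds for $\alpha$-self-bounding functions.

\begin{thm}\label{tails}
Let $f$ be weakly $\alpha$-$(a,b)$-self-bounding, and put $v:=kl(a\E f(X)+b)$ and $\gamma:=kla/2$. For $\lambda\ge0$ with $\gamma\lambda<1$,
\begin{equation}\label{mgf}
\log\E e^{\lambda(f(X)-\E f(X))}\le\frac{v\lambda^2}{2(1-\gamma\lambda)} .
\end{equation}
In particular, $f(X)$ is almost surely constant if $v=0$. If $v>0$, then for $t>0$,
\begin{align}
\PP(f(X)\ge\E f(X)+t)&\le\exp\left(-\frac{t^2}{2(v+\gamma t)}\right),\label{upper}\\
\PP(f(X)\le\E f(X)-t)&\le\exp\left(-\frac{t^2}{2v}\right).\label{lower}
\end{align}
If $f$ is $\alpha$-$(a,b)$-self-bounding, the same bounds hold with $\gamma:=l(3ka-1)_+/6$.
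\end{thm}

\begin{remark}
The constants in \eqref{mgf} and \eqref{upper} are exactly those obtained by applying \citet{BLM09} to $h$ (see Theorem 1.3 of \citealp{Paulin12}). The lower tail obtained in that way assumes bounded differences, and has an additional term in the denominator when $ka<1/3$.
\end{remark}

\section{Applications}
\subsection{Largest eigenvalue of a random matrix with (HD,$k$,$l$) entries}
Following \citet{AKV}, \citet{Paulin12} bounds the deviations of the eigenvalues from their medians. For the largest eigenvalue $\lambda_1$, his bound is $4e^{-t^2/(80kl)}$. Theorem \ref{tails} gives a bound around the mean, although a single entry can move $\lambda_1$ by more than $1$.

\begin{corollary}\label{eigen}
Let $M$ be a random real symmetric matrix whose entries on and above the diagonal lie in $[-1,1]$ and satisfy (HD,$k$,$l$). Then for $t>0$,
\[
\PP\bigl(|\lambda_1(M)-\E\lambda_1(M)|\ge t\bigr)\le2e^{-t^2/(16kl)} .
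\]
\end{corollary}

\section{Proofs}
The dependence structure enters only through the following averaging. For $\alpha\in\R_+^n$, define $\bar\alpha\in\R_+^N$ by $\bar\alpha_j:=\frac1l\sum_{i\in R_j}\alpha_i$. Then for $y,z\in\Sigma$ and $r\in\{1,2\}$,
\begin{equation}\label{average}
d_\alpha(\varphi(y),\varphi(z))\le l\,d_{\bar\alpha}(y,z),\qquad
\sum_j\bar\alpha_j^{\,r}\le\frac1l\sum_j\sum_{i\in R_j}\alpha_i^r\le\frac kl\sum_i\alpha_i^r .
\end{equation}
The first inequality holds because $\varphi_i(y)\ne\varphi_i(z)$ requires $y_j\ne z_j$ for some $j$ with $i\in R_j$. The second is Jensen's inequality for an average of $l$ numbers, padded with zeros. The third holds because each $i$ lies in at most $k$ of the sets $R_j$.

\begin{proof}[Proof of Theorem \ref{transfer}]
Fix $y$ and apply \eqref{average} to $\alpha=\alpha(\varphi(y))$, with $r=1$ in part 1 and $r=2$ in part 2. This gives
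\[
h(y)-h(z)\le d_{\bar\alpha}(y,z)\quad\text{for all }z,\qquad
\sum_j\bar\alpha_j^{\,r}\le ka\,h(y)+kb/l .
\]
Since also $0\le h(y)-h_j(y)\le\bar\alpha_j\le\max_i\alpha_i$, both parts follow. For part 3, one input affects at most $l$ coordinates of $\varphi$.
\end{proof}

Before turning to concentration, we fix some notation. If a probability measure $\nu$ on $\Sigma$ has a bounded density $\rho$ with respect to $\mu$, its relative entropy is $D(\nu):=\E_\nu\log\rho$. We use two kinds of such measures: the conditioned measure $\mu(\cdot\mid A)$, and the measure $\mu^F$ with density $e^F/\E_\mu e^F$, for bounded $F$. Directly from the definition,
\begin{equation}\label{tilt}
D(\mu(\cdot\mid A))=-\log\mu(A),\qquad \log\E_\mu e^F=\E_{\mu^F}F-D(\mu^F).
\end{equation}
Factor $\rho=q_1\cdots q_N$, where $q_j(y_{<j},\cdot)$ is the conditional $\mu_j$-density of coordinate $j$ under $\nu$ given the earlier coordinates. It is a ratio of successive marginal densities, taken to be $1$ where the denominator vanishes. With $\Phi(s):=s\log s-s+1\ge0$, we have
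\begin{equation}\label{chain}
D(\nu)=\sum_j\E_\nu\log q_j=\sum_j\E_\nu\int\Phi(q_j)\,d\mu_j .
\end{equation}
Pinsker's inequality \citep[Chapter 4]{BLM13} states that every probability density $q$ with respect to $\mu_j$ satisfies $\bigl(\int(q-1)_+\,d\mu_j\bigr)^2\le\frac12\int\Phi(q)\,d\mu_j$. It is needed only for Theorem \ref{hamming}.

\begin{lemma}[Marton's coupling]\label{coupling}
Let $\nu,\nu'$ be probability measures with bounded densities with respect to $\mu$. There are $U\sim\nu$, $V\sim\nu'$ and events $B_1,\dots,B_N$, with $U_j=V_j$ outside $B_j$, such that the vector $p$ with coordinates $p_j:=\PP(B_j\mid U)$ satisfies
\begin{equation}\label{marton}
\sqrt{\E|p|^2}\le\sqrt{2D(\nu)}+\sqrt{2D(\nu')} .
\end{equation}
If $\nu'=\mu$, then also $|\E p|^2\le D(\nu)/2$.
\end{lemma}

\begin{proof}
Let $q_j,q_j'$ be the conditional densities of $\nu,\nu'$. Draw $U\sim\nu$, and construct $V_1,\dots,V_N$ in turn, using fresh randomness. At step $j$, write $q=q_j(U_{<j},\cdot)$ and $q'=q_j'(V_{<j},\cdot)$. Let $B_j$ occur with probability
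\[
\pi_j:=\bigl(1-q'(U_j)/q(U_j)\bigr)_+ .
\]
On $B_j$, draw $V_j$ from the density proportional to $(q'-q)_+$. Otherwise set $V_j=U_j$.

The construction of $V_{<j}$ uses $U$ only through $U_{<j}$. So, given $(U_{<j},V_{<j})$, the variable $U_j$ has density $q$, the event $B_j$ has probability $\int(q-q')_+\,d\mu_j=\int(q'-q)_+\,d\mu_j$, and $V_j$ has density $\min(q,q')+(q'-q)_+=q'$. Thus $V\sim\nu'$. Since $p_j=\E(\pi_j\mid U)$,
\begin{equation}\label{jensen}
\E|p|^2\le\sum_j\E\pi_j^2=\sum_j\E\int_{\{q>q'\}}\frac{(q-q')^2}{q}\,d\mu_j .
\end{equation}
For numbers $0\le s'<s$, let $m$ be the point of $[s',s]$ nearest to $1$. For $u$ in this interval we have $\Phi'(m)(u-m)\ge0$ and $\Phi''(u)=1/u\ge1/s$, so Taylor's formula gives $\Phi(u)\ge(u-m)^2/(2s)$. Taking square roots at $u=s$ and $u=s'$ and adding, we get
\[
(s-s')/\sqrt s\le\sqrt{2\Phi(s)}+\sqrt{2\Phi(s')} .
\]
Insert this in \eqref{jensen}. The triangle inequality in $L^2$ and \eqref{chain} give \eqref{marton}.

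If $\nu'=\mu$, then $q'=1$ and $\E p_j=\E\int(q-1)_+\,d\mu_j$. By the inequalities of Jensen and Pinsker, $(\E p_j)^2\le\frac12\E\int\Phi(q)\,d\mu_j$. Sum over $j$ and use \eqref{chain}.
\end{proof}

For this coupling, \eqref{average} gives $l|\bar\alpha|\le\sqrt{kl}\,|\alpha|$ and
\begin{equation}\label{key}
d_\alpha(\varphi(U),\varphi(V))\le L_\alpha:=l\sum_j\bar\alpha_j\II_{B_j},\qquad
\E(L_\alpha\mid U)=l\,\bar\alpha\cdot p\le\sqrt{kl}\,|\alpha|\,|p| .
\end{equation}
The value of $U$ is held fixed here, so $\alpha$ may depend on it in an arbitrary way. The next three proofs correspond to three choices of $(\nu,\nu')$.

\begin{proof}[Proof of Theorem \ref{hamming}]
Take $\nu=\mu^{\lambda g}$ and $\nu'=\mu$. By \eqref{key} with $\alpha=c$,
\[
\E_\nu g-\E_\mu g\le l\,\bar c\cdot\E p\le|c|\sqrt{klD(\nu)/2}.
\]
By \eqref{tilt}, therefore,
\[
\log\E_\mu e^{\lambda(g-\E_\mu g)}\le\lambda|c|\sqrt{klD(\nu)/2}-D(\nu)\le\lambda^2kl|c|^2/8 .
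\]
The tail bounds follow from Markov's inequality for $f$ and $-f$, with $\lambda=4t/(kl|c|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
Let $F(y):=d_T^2(\varphi(y),S)/(4kl)$, which is bounded. Take $\nu=\mu^F$ and $\nu'=\mu(\cdot\mid\varphi\in S)$. Since $\varphi(V)\in S$ almost surely, \eqref{key} gives $\inf_{x'\in S}d_\alpha(\varphi(U),x')\le\sqrt{kl}\,|p|$ for all unit vectors $\alpha\in\R_+^n$. That is, $F(U)\le|p|^2/4$. Now \eqref{marton} yields $\E_\nu F\le D(\nu)+D(\nu')$, and by \eqref{tilt},
\[
\log\E_\mu e^F\le D(\nu')=-\log\PP(X\in S).
\]
The second claim is Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tails}, lower tail]
By Remark \ref{bounded}, $g$ is bounded. Let $A:=\{g\le\E_\mu g-t\}$; we may assume $\mu(A)>0$. Take $\nu=\mu$ and $\nu'=\mu(\cdot\mid A)$. By \eqref{alpha}, \eqref{key} with $\alpha=\alpha(\varphi(U))$, the Cauchy--Schwarz inequality and \eqref{marton},
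\[
t\le\E\bigl(g(U)-g(V)\bigr)\le\E\Bigl(\sqrt{kl(ag(U)+b)}\;|p|\Bigr)\le\sqrt{-2v\log\mu(A)} .
\]
This is \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tails}, upper tail]
Put $\theta=0$ in the weak case and $\theta=1/3$ in the $\alpha$-$(a,b)$-self-bounding case. Let $\delta_j:=h-h_j$. To make $h_j$ measurable, we take it here to be the $\mu_j$-essential infimum. Then $\delta_j\ge0$ almost surely, and the upper bounds on $\delta_j$ from Theorem \ref{transfer} remain valid.

Let $\lambda>0$ and $\nu=\mu^{\lambda h}$. From $\log s\le s-1$ we get
\[
\log q_j\le\lambda\delta_j+q_je^{-\lambda\delta_j}-1 .
\]
The function $e^{-\lambda\delta_j}e^{\lambda h}=e^{\lambda h_j}$ does not depend on $y_j$, and $\int q_j\,d\mu_j=1$. Hence $\E_\nu(q_je^{-\lambda\delta_j})=\E_\nu e^{-\lambda\delta_j}$, and \eqref{chain} gives
\begin{equation}\label{lsi}
D(\nu)\le\E_\nu\sum_j\psi(\lambda\delta_j),\qquad\psi(u):=e^{-u}+u-1 .
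\end{equation}
For $u\ge0$,
\begin{equation}\label{psi}
(1+u/3)\,\psi(u)\le u^2/2,
\end{equation}
because the left side and its derivative vanish at $0$, and its second derivative is $\frac23+\frac13(1+u)e^{-u}\le1$. In the weak case we use $\psi(\lambda\delta_j)\le\lambda^2\delta_j^2/2$. In the other case $\delta_j\le1$, so convexity gives $\psi(\lambda\delta_j)\le\delta_j\psi(\lambda)$. In both cases, by \eqref{psi} and Theorem \ref{transfer},
\[
(1+\theta\lambda)\sum_j\psi(\lambda\delta_j)\le\tfrac12\lambda^2(ka\,h+kb/l).
\]
Let $G(\lambda):=\log\E_\mu e^{\lambda(h-\E_\mu h)}$. This function is smooth and convex with $G(0)=G'(0)=0$, so $G,G'\ge0$ on $[0,\infty)$. We have $G'=\E_\nu h-\E_\mu h$ and, by \eqref{tilt}, $D(\nu)=\lambda G'-G$. With $w:=ka\,\E_\mu h+kb/l=v/l^2$, inequality \eqref{lsi} therefore gives
\begin{equation}\label{ode}
(1+\theta\lambda)(\lambda G'-G)\le\tfrac12\lambda^2(ka\,G'+w).
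\end{equation}

Put $\kappa:=(ka-\theta)_+/2=\gamma/l$ and $W(\lambda):=(1-\kappa\lambda)G(\lambda)/\lambda^2$, extended continuously by $W(0)=G''(0)/2$. We claim that $W\le w/2$ on every interval $[0,\lambda_0]$ with $\kappa\lambda_0<1$. Dividing \eqref{ode} by $\lambda^2$ and letting $\lambda\to0$ shows that $W(0)\le w/2$. If the maximum of $W$ on the interval is attained at some $\lambda>0$, then $W'(\lambda)\ge0$, that is,
\begin{equation}\label{max}
(1-\kappa\lambda)\lambda G'\ge(2-\kappa\lambda)G .
\end{equation}
This implies $\lambda G'\ge2G$, so $\theta\lambda(\lambda G'-G)\ge\theta\lambda^2G'/2$. Subtracting the last inequality from \eqref{ode} leaves $\lambda G'-G\le\kappa\lambda^2G'+w\lambda^2/2$. Using \eqref{max} once more,
\[
w\lambda^2/2\ge(1-\kappa\lambda)\lambda G'-G\ge(1-\kappa\lambda)G=\lambda^2W(\lambda),
\]
which proves the claim. The left side of \eqref{mgf} is $G(l\lambda)$, so \eqref{mgf} follows. Markov's inequality with $\lambda=t/(v+\gamma t)$ gives \eqref{upper}.
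\end{proof}

\begin{proof}[Proof of Corollary \ref{eigen}]
If $u$ is a unit eigenvector for $\lambda_1(M)$, then $\lambda_1(M)-\lambda_1(M')\le u^{\mathsf T}(M-M')u$ for every symmetric $M'$. On matrices with entries in $[-1,1]$, this gives \eqref{alpha} with $\alpha_{ii}=2u_i^2$ and $\alpha_{ij}=4|u_iu_j|$ for $i<j$. Since $\sum_{i\le j}\alpha_{ij}^2\le8\bigl(\sum_iu_i^2\bigr)^2=8$, Theorem \ref{tails} applies with $a=0$ and $b=8$.
\end{proof}

\end{document}
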